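# SHARP LIMITS OF TERM-BY-TERM WAVELET DENOISING TUNED BY SUBBAND CUMULANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bessel K form (BKF) denoiser of Boubchir and Fadili is tuned, in each wavelet subband, by two empirical cumulants. This paper determines what can be gained by allowing any term-by-term rule and the first $K$ cumulants, under Gaussian white noise of known variance. The first result concerns a subband of $m\ge K$ coefficients: the best worst-case ratio of the risk to one plus the oracle soft-threshold risk is $2\log(m/K)+o(\log m)$. The second concerns images of $n$ pixels in Besov balls $B^s_{r,q}$ with $r<2$. With $K=n^{\theta+o(1)}$, the minimax rate can be reached simultaneously for all $s>s_0\ge 2/r-1$ if and only if $\theta\ge 1/((1+s_0)(1+r))$. Both bounds are attained by the BKF MAP rule with a new choice of hyperparameters.

## 1. INTRODUCTION

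Since the work of Donoho and Johnstone [1], wavelet denoising has relied on a scalar shrinkage rule together with a method for tuning it. The universal threshold needs no tuning, but loses a logarithmic factor over Besov balls. This factor disappears when the threshold is chosen by unbiased risk estimation [2] or by marginal likelihood [3], and general empirical Bayes rules even reach the minimax constant [4]. Thresholds based on the false discovery rate (FDR) [5] match the oracle soft threshold over a wide range of sparse signals [6].

Boubchir and Fadili [7] tune their rule by a cheaper method, matching the second and fourth cumulants of each subband to those of a BKF prior. They motivate the prior through Besov spaces and use the oracle threshold as an experimental reference. The natural ways to improve their denoiser are a richer prior, another Bayes rule, and cumulants of higher order. We ask how far these changes can go, by these two criteria.

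The closest lower bounds are due to Cai [8]. He showed that separable rules, which estimate each coefficient from its own observation alone, pay a logarithmic factor for adaptation. He also bounded from below the number of observations that an adaptive rule must pool. Neither result restricts cumulant-tuned rules, because a cumulant pools the whole subband. Indeed, for $r\ge2$, two cumulants suffice for adaptation [2].

The first contribution of this paper is a lower bound for every term-by-term rule tuned by $K$ cumulants. Any fixed number of them leaves the worst-case oracle ratio at $2\log m$ to first order, which the universal threshold already guarantees. For $r<2$, the full penalty of separable rules persists until $K$ reaches an explicit power of $n$. The second contribution is a denoiser showing that the constant in the oracle ratio and the exponent of $n$ are both exact.

## 2. THE WAVELET-DOMAIN MODEL

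An image of $n=N^2$ pixels, $N=2^J$, is observed in Gaussian white noise of known variance, normalized to one. An orthonormal wavelet transform gives one approximation coefficient and detail subbands $(o,j)$, with $o=1,2,3$ and $0\le j<J$. In a subband of size $m=4^j$ we observe

$$d_i=x_i+z_i,\qquad i=1,\dots,m, \tag{1}$$

where all the noise variables are independent $N(0,1)$. The risk is $R(\hat x,x)=\mathbb E\|\hat x-x\|_2^2$, for one subband or for the whole image according to the context.

We write $|y|_{(1)}\ge\dots\ge|y|_{(m)}$ for the ordered moduli of a vector $y$, TV for the total variation distance, and $C$ for a constant that may change between occurrences. Soft thresholding $\eta_\lambda(t)=\operatorname{sgn}(t)(|t|-\lambda)_+$ satisfies the standard bound [1], [9, Ch. 8]

$$R(\eta_\lambda,x)\le me^{-\lambda^2/2}+\sum_i\min(x_i^2,1+\lambda^2). \tag{2}$$

The oracle threshold risk is $R_{\rm or}(x)=\inf_{\lambda\ge0}R(\eta_\lambda,x)$. It is at most $m$.

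## 3. CUMULANT-TUNED DENOISERS

The first $K$ empirical cumulants of $d$ carry the same information as the power sums

$$S_K(d)=\Big(\sum_i d_i,\ \sum_i d_i^2,\ \dots,\ \sum_i d_i^K\Big).$$

**Definition 1** *A denoiser has order $K$ if, in each subband, $\hat x_i=\delta_i(d_i,S_K(d),\omega)$ for some Borel functions $\delta_i$. Here $\omega$ consists of all the data outside the subband and any independent randomization. For a subband considered alone, $\omega$ is only the randomization.*

The functions $\delta_i$ may depend on $n$, the subband and the position. The definition therefore covers every prior fitted by these cumulants, and every term-by-term Bayes rule derived from it.

The rule of [7], for shape $0<p\le1$ and scale $c>0$, is

$$x_{\rm MAP}(t)=\frac{\operatorname{sgn}t}{2}\Big(A+\sqrt{A^2-4(1-p)}\Big),\qquad A=|t|-\sqrt{2/c}, \tag{3}$$

when $A>2\sqrt{1-p}$, and zero otherwise. For $p=1$ and $c=2/\lambda^2$, it equals $\eta_\lambda$. The estimates used in [7] are $\hat p=3(\hat\kappa_2-1)_+^2/\hat\kappa_4$ and $\hat c=(\hat\kappa_2-1)_+/\hat p$, so that denoiser has order 4.

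This particular tuning is not consistent in model (1). At $x=0$, the delta method shows that $\sqrt m(\hat\kappa_2-1,\hat\kappa_4)$ tends in law to $N(0,\operatorname{diag}(2,24))$. With probability bounded away from zero, its first coordinate is in $(0,1]$ and its second is at least 6. Then $0<\hat p\le1$ and $\hat c\ge2$, so $|d_i|>3$ implies $|x_{\rm MAP}(d_i)|\ge1$. The risk is thus at least a constant times $m$. The next section describes the best possible repair.

## 4. CUMULANTS, THE ORACLE THRESHOLD AND BESOV SPACES

**Theorem 1** *In model (1), as $m\to\infty$ and uniformly in $1\le K\le m$,*

$$\inf_{\hat x\text{ of order }K}\ \sup_{x\in\mathbb R^m}\frac{R(\hat x,x)}{1+R_{\rm or}(x)}=2\log\frac mK+o(\log m).$$

*The upper bound is attained by the denoiser of Section 6.2, which is rule (3) with $p=1$.*

For whole images, we use the sequence form of the two-dimensional Besov norm.

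**Definition 2** *For $r,\rho>0$ and $0<q\le\infty$, the ball $B^s_{r,q}(\rho)$ consists of the images for which the array*

$$\big(n^{-1/2}\,2^{j(s+1-2/r)}\|x^{oj}\|_r\big)_{o,j}$$

*has $\ell_q$ norm at most $\rho$. With $r,q,\rho$ fixed, put $\mathcal E_n(\hat x,s)=\sup_{x\in B^s_{r,q}(\rho)}R(\hat x,x)/n$.*

For $s>(2/r-1)_+$, the minimax value of $\mathcal E_n$ has order $n^{-s/(s+1)}$ [10]. In an image of the ball, each subband of size $m$ satisfies

$$\sum_i|x_i|^r\le\rho^r\,m\,\big(n/m^{s+1}\big)^{r/2}. \tag{4}$$

For an image supported on one subband, (4) is equivalent to membership.

**Theorem 2** *Let $0<r<2$, $s>2/r-1$, and let $K_n=n^{\theta+o(1)}$ be positive integers, with $\theta\ge0$.*

- *(a) Suppose $\theta(1+s)(1+r)<1$. There is $\bar s>s$ with the following property. If denoisers of order $K_n$ satisfy $\mathcal E_n(\hat x,s')=O(n^{-\tau})$ for some $s'\in(s,\bar s)$ and $\tau>s/(s+1)$, then*
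$$\liminf_{n\to\infty}\ (n/\log n)^{s/(s+1)}\,\mathcal E_n(\hat x,s)>0 .$$
- *(b) The denoiser of Section 6.2 has order $K_n$ and does not depend on $s,r,q,\rho$. It satisfies $\mathcal E_n(\hat x,s)=O\big((\log n/n)^{s/(s+1)}\big)$. If $\theta(1+s)(1+r)>1$, it satisfies $\mathcal E_n(\hat x,s)=O(n^{-s/(s+1)})$.*

Applying (a) with $s$ close to $s_0$, $s'$ close to $s$ and $\tau=s'/(s'+1)$, together with (b), gives the following.

**Corollary 1** *Let $0<r<2$ and $2/r-1\le s_0<s_1\le\infty$. One sequence of denoisers of order $n^{\theta+o(1)}$ can attain the minimax rate for every $s\in(s_0,s_1)$ if and only if*

$$\theta\ge\frac1{(1+s_0)(1+r)}.$$

For example, take $r=s_0=1$, that is, images slightly smoother than bounded variation. The critical number of cumulants per subband is then $N^{1/2+o(1)}$.

The restriction $r<2$ is essential. James–Stein shrinkage has order 2, and its risk on a subband is at most $2+\min(m,\|x\|_2^2)$ [2]. Summing over subbands gives the minimax rate for all $r\ge2$ and $s>0$. The number of cumulants needed thus jumps from at most two to a power of $n$ as soon as $r<2$.

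## 5. LOWER BOUNDS

We construct a sparse subband and a dense subband whose first $K$ cumulants have almost the same law. Coefficients of intermediate size hide the first few power sums of the small coefficients. A comb of $K$ large, equally spaced coefficients hides the remaining ones.

Moment matching is a familiar device in lower bounds [11], where it makes the full data indistinguishable. Here the full data distinguish the two subbands easily, and only their cumulants fail to do so.

### 5.1. Two priors

Fix $0<\varepsilon<b\le1/2$ and $0<a<1$. Let $K=o(m)$, and let $\mu>0$ satisfy $\mu^2/(2\log m)\to a$. We may assume $K$ even, by increasing it by one if necessary. Throughout this section $m$ is large. Set

$$H=m^b,\quad \Delta=m^{b+2\varepsilon},\quad D=\lceil30/\varepsilon\rceil,\quad L_1=\lceil m^{1-2b+2\varepsilon}\rceil,\quad L_2=\lceil m^{1-2b+\varepsilon}\rceil .$$

Split the indices into sets $I_1,I_2,I_3$ of sizes $L_1,L_2,K$, and a remainder $I$ of size $m-o(m)$.

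Let $\chi$ be the unique polynomial of degree at most $D$ such that, for $0\le k\le D$,

$$\int_{-1}^1v^k\chi(v)\,dv=\begin{cases}|I|\mu^k/(L_2H^k),&k\ge2\text{ even},\\0,&\text{otherwise}.\end{cases}$$

These numbers are at most $m^{-\varepsilon}\mu^D\to0$, and $D$ is fixed. Hence $1/2+\chi$ is a probability density on $[-1,1]$.

Under the priors $\pi_0$ and $\pi_1$, the coordinates $x_i$ are independent, with the following laws.

| Indices | Under $\pi_0$ | Under $\pi_1$ |
|---|---|---|
| $I$ | $0$ | $\pm\mu$ with equal probabilities |
| $I_1$ | $N(0,H^2-1)$ conditioned to $[-H\log m,H\log m]$ | the same |
| $I_2$ | $x_i/H$ has density $1/2+\chi$ on $[-1,1]$ | $x_i/H$ is uniform on $[-1,1]$ |
| $I_3$ | the $K$ fixed values $\pm\Delta,\pm2\Delta,\dots,\pm K\Delta/2$ | the same |

By the choice of $\chi$, the sum $\sum_{i\in I\cup I_2}\mathbb Ex_i^k$ is the same under both priors for $0\le k\le D$. By the binomial formula, so is $e_k=\sum_{i\in I\cup I_2}\mathbb Ed_i^k$.

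### 5.2. Hiding the first $D$ power sums

**Lemma 1** *Fix $i\in I$, and let $u$ be the vector of observations outside $I_3\cup\{i\}$. The laws of $S_D(u)$ under the two priors are at TV distance $o(1)$, uniformly in $i$.*

*Proof.* Removing the conditioning on $I_1$ changes either law by at most $me^{-(\log m)^2/2}$. We may therefore assume that $g_l=d_l/H$, $l\in I_1$, are independent standard normal variables.

We use Prohorov's theorem in $\mathbb R^D$ [12, Thm. 2.2]. It states that standardized sums of i.i.d. square-integrable vectors converge in TV to the Gaussian law if some convolution power has an absolutely continuous component. This applies to $(g_l,g_l^2,\dots,g_l^D)$. Indeed, a sum of $D$ copies has a density, because the Jacobian of $S_D$ on $\mathbb R^D$ is $D!$ times the Vandermonde determinant. Thus

$$\Big(L_1^{-1/2}\sum_{l\in I_1}(g_l^k-\mathbb Eg_l^k)\Big)_{1\le k\le D}$$

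converges in TV to a nondegenerate Gaussian law.

The other coordinates are independent of these. Under either prior, for $1\le k\le D$,

$$\mathbb E\Big(\sum_{l\in(I\cup I_2)\setminus\{i\}}d_l^k-e_k\Big)^2\le C\big(m\mu^{2k}+L_2H^{2k}\big)=o(L_1H^{2k}),$$

since $L_1H^2\ge m^{1+2\varepsilon}$ and $L_2=o(L_1)$. After division by $\sqrt{L_1}H^k$, they contribute an independent translation that tends to zero in probability. Translation is continuous in $L^1$. So the same affine normalization of $S_D(u)$ has the same TV limit under both priors. Uniformity follows from exchangeability in $I$. ∎

### 5.3. Hiding the remaining power sums

**Lemma 2** *Let $Y=(d_l)_{l\in I_3}$. Let $u,u'$ be deterministic vectors of the same length, at most $m$, with entries in $[-m^{b+\varepsilon},m^{b+\varepsilon}]$ and with $S_D(u)=S_D(u')$. Then the laws of $S_K(Y)+S_K(u)$ and $S_K(Y)+S_K(u')$ are at TV distance $o(1)$, uniformly in $u,u'$.*

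*Proof.* Divide all vectors by $\Delta$ and put $k=K/2$. The entries of $u,u'$ are now at most $m^{-\varepsilon}$ in modulus, and $Y_l\sim N(l,\Delta^{-2})$ for $l=\pm1,\dots,\pm k$. Let $\beta=(\log m)/\Delta$ and

$$\mathcal B=\{y:\ |y_l-l|\le\beta\text{ for all }l\}.$$

Then $\mathbb P(Y\in\mathcal B)\to1$, $\beta\log m\to0$, and $\beta\ge m^{-10}$ because $\Delta\le m^{3/2}$.

We first show that for every $y\in\mathcal B$ there is a real vector $y'$ with

$$\max_l|y_l'-y_l|\le m^{-10},\qquad S_K(y')+S_K(u')=S_K(y)+S_K(u). \tag{5}$$

*Step 1: a polynomial for $y'$.* Define

$$P(t)=\prod_l(t-y_l),\qquad F(t)=\prod_j\frac{t-u_j}{t-u_j'} .$$

The first $D$ terms of the expansion of $\log F$ in powers of $1/t$ vanish. For complex $|t|\ge1/2$ this gives $|\log F(t)|\le2m\sum_{j>D}(2m^{-\varepsilon})^j$, and hence $|F(t)-1|\le m^{-20}$.

Let $\tilde P$ be the polynomial part of $PF$ at infinity. It is real and monic, of degree $K$. Cauchy's formula for the negative powers in the Laurent series gives, for $|t|>1/2$,

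$$\tilde P(t)-P(t)=P(t)(F(t)-1)-\frac1{2\pi \mathrm i}\oint_{|v|=1/2}\frac{P(v)(F(v)-1)}{t-v}\,dv. \tag{6}$$

*Step 2: its roots.* On $|v|=1/2$ we have $|v-y_j|\le|v-j|(1+2\beta/|j|)$. Therefore

$$|P(v)|\le(1+o(1))\prod_{j=1}^k(j^2+\tfrac14)\le2(k!)^2 .$$

On the circle $|t-y_l|=m^{-10}$ we have $|t-y_j|\ge|l-j|-3\beta$ for $j\ne l$. Moreover,

$$\prod_{0<|j|\le k,\ j\ne l}|l-j|=\frac{(k+l)!\,(k-l)!}{|l|}\ge\frac{(k!)^2}{k}.$$

Since $\beta\log m\to0$, it follows that $|P(t)|\ge m^{-10}(k!)^2/(2k)\ge m^{-11}(k!)^2$ on this circle. There also $|t|\ge3/4$, so (6) yields

$$|\tilde P(t)-P(t)|\le m^{-20}\big(|P(t)|+4(k!)^2\big)<|P(t)|.$$

By Rouché's theorem, $\tilde P$ has exactly one root $y_l'$ in each of these $K$ disjoint discs. Each root is real, by conjugation symmetry.

Since $\tilde P=PF+O(1/t)$, we have $\tilde P/(PF)=1+O(t^{-K-1})$. Taking logarithms and comparing the coefficients of $t^{-1},\dots,t^{-K}$ proves (5).

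*Step 3: comparison of densities.* Let $g$ be the density of $Y$, and let $V(y)=\prod_{j<l}|y_l-y_j|$. The density of $S_K(Y)$ has the version

$$f(\xi)=\sum_{y:\ S_K(y)=\xi,\ V(y)>0}\frac{g(y)}{K!\,V(y)} .$$

For $y,y'$ as in (5), the bound $K\Delta^2\le m^4$ gives $g(y')/g(y)\ge e^{-m^{-6}}$. The gaps between the $y_l$ are at least $1/2$, so $V(y')/V(y)\le(1+4m^{-10})^{K^2}=1+o(1)$.

Put $\xi_0=S_K(u)-S_K(u')$. Uniformly in $y\in\mathcal B$, both $f(S_K(y))$ and $f(S_K(y)+\xi_0)$ are then at least $(1-o(1))g(y)/(K!V(y))$. The map $S_K$ is injective on $\mathcal B$ by Newton's identities. A change of variables gives

$$\int\min\{f(\xi),f(\xi+\xi_0)\}\,d\xi\ge(1-o(1))\,\mathbb P(Y\in\mathcal B)\to1 .$$

The left side is one minus the required TV distance. ∎

### 5.4. From cumulants to risk

The next step is a constrained risk argument in the manner of Brown and Low [13].

**Proposition 1** *Fix $a'>a$. If a denoiser of order $K$ satisfies $\int R\,d\pi_0\le m^{1-a'}$, then $\int R\,d\pi_1\ge(1-o(1))m\mu^2$.*

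*Proof.* Fix $i\in I$. By Lemma 1, the two versions of $u$ can be coupled so that their first $D$ power sums agree with probability $1-o(1)$. Their entries are also at most $m^{b+\varepsilon}$ in modulus with probability $1-o(1)$. Apply Lemma 2 conditionally on this pair. Writing $d_{-i}$ for $d$ without its $i$th entry, we find that the two laws of $W_i=(S_K(d_{-i}),\omega)$ are at TV distance $o(1)$, uniformly in $i$.

The estimate $\hat x_i$ is a function of $(d_i,W_i)$, and $W_i$ is independent of $(x_i,d_i)$ under each prior. The density ratio of $N(\pm\mu,1)$ to $N(0,1)$ is at most $e^{\mu^2/2+\mu^{3/2}}=m^{a+o(1)}$ on the set $\{\pm t\le\mu+\sqrt\mu\}$. This set has probability $1-o(1)$ under $N(\pm\mu,1)$. Changing first the law of $W_i$ and then that of $d_i$, we get

$$\mathbb P_{\pi_1}(|\hat x_i|>1)\le o(1)+m^{a+o(1)}\,\mathbb E_{\pi_0}\hat x_i^2 .$$

By hypothesis $\sum_{i\in I}\mathbb E_{\pi_0}\hat x_i^2\le m^{1-a'}$, so these probabilities sum to $o(m)$. Under $\pi_1$, each $i\in I$ with $|\hat x_i|\le1$ contributes a loss of at least $(\mu-1)^2$. ∎

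*Proof of the lower bound in Theorem 1.* Passing to subsequences, we may assume $K=m^{\theta+o(1)}$ with $0\le\theta\le1$. The case $\theta=1$ is trivial. Otherwise take $b=1/2$, $0<\varepsilon<(1-\theta)/5$ and $a=1-\theta-5\varepsilon$.

It suffices to consider denoisers whose worst-case ratio is at most $2\log m$. Under $\pi_0$, at most $m^{\theta+3\varepsilon}$ coordinates are nonzero. By (2) with $\lambda^2=2\log m$, such a denoiser has $\int R\,d\pi_0\le m^{\theta+4\varepsilon}$. Proposition 1, with $a'=a+\varepsilon$, gives a point $x$ with $R(\hat x,x)\ge(2a-o(1))m\log m$. Since $R_{\rm or}(x)\le m$ and $\varepsilon$ is arbitrarily small, the bound follows. ∎

*Proof of Theorem 2(a).* Choose $0<b\le1/2$ with $\theta(1+s)(1+r)+3rb<1$, and then $0<\varepsilon<(2-r)b/2$. Whenever $m=n^{1/(s+1)+o(1)}$, we have $K=K_n=m^{\theta(1+s)+o(1)}=o(m)$. Under both priors,

$$\sum_{i\notin I}|x_i|^r\le2L_1(H\log m)^r+K(K\Delta)^r\le m^{1-\zeta} \tag{7}$$

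for some $\zeta>0$ depending only on $\theta,s,r$. Set $\bar s=s+2\zeta/r$.

Given $s'$ and $\tau$, choose $a'\in(0,1)$ with $a'<1-(s+1)(1-\tau)$, and put $\mu^2=a'(\log n)/(s+1)$. Let $m$ be the largest power of 4 with $m^{s+1}\le n\rho^2/(4\mu^2)$. Then $m\asymp(n/\log n)^{1/(s+1)}$ and $a=a'/2$. Place the two priors on one subband of size $m$, and set all other coefficients to zero. The law of $\omega$ is then the same under both priors.

For smoothness $s'$, the right side of (4) is $m^{1-r(s'-s)/2+o(1)}$. By (7), $\pi_0$ is supported in $B^{s'}_{r,q}(\rho)$. For smoothness $s$, the right side of (4) is at least $m(2\mu)^r\ge m\mu^r+m^{1-\zeta}$. So $\pi_1$ is supported in $B^s_{r,q}(\rho)$.

The hypothesis gives $\int R\,d\pi_0\le Cn^{1-\tau}\le m^{1-a'}$. By Proposition 1,

$$\mathcal E_n(\hat x,s)\ge(1-o(1))\,m\mu^2/n\asymp(\log n/n)^{s/(s+1)}.\qquad∎$$

## 6. A MAP DENOISER ATTAINING THE BOUNDS

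### 6.1. What the cumulants determine

The comb above has $K$ teeth, most of them larger than $K$. We now show that a subband with few large entries cannot hide its small ones.

Let $\nu$ be the smallest odd integer with $2^\nu>4m$, and let $h=\lfloor K/(28\nu)\rfloor$. Call $y\in\mathbb R^m$ *tame* if at most $h$ of its entries exceed $h$ in modulus.

**Lemma 3** *Let $y,y'\in\mathbb R^m$ satisfy $S_K(y)=S_K(y')$, and suppose that at least one of them is tame. For every $k$ and every $0\le t\le\sqrt h/2-1$, if $|y|_{(k)}\le t$, then $|y'|_{(k)}\le t+1$.*

The proof combines two classical devices: removing outlying points by a polynomial factor, as in the analysis of conjugate gradients [14], and comparing Fourier transforms of measures with equal moments (see, e.g., [15]).

*Proof.* Assume that $y$ is tame; we prove the implication in both directions. Define

$$Q(v)=\prod_{i:\,|y_i|>h}\Big(1-\frac{v^2}{y_i^2}\Big),\qquad U(v)=1-\big(1-Q(v)^2\big)^\nu .$$

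The polynomial $U$ has degree at most $4\nu h$, and it is nonnegative on $\mathbb R$ because $\nu$ is odd. It is at most 1 on $[-h,h]$, and it vanishes at the entries of $y$ outside this interval. For $|v|\le\sqrt h/2$ we have $1\ge Q(v)^2\ge1-2v^2/h\ge1/2$, so

$$|U(v)-1|\le2^{-\nu}. \tag{8}$$

The positive measures $\alpha=\sum_iU(y_i)\delta_{y_i}$ and $\alpha'=\sum_iU(y_i')\delta_{y_i'}$ have equal moments of orders $0,\dots,L$, where $L=24\nu h$. The measure $\alpha$ is supported in $[-h,h]$ and has mass at most $m$. Hence both have mass at most $m$ and $L$th moment at most $mh^L$. Since $L$ is even, Taylor's formula bounds the difference of their Fourier transforms:

$$|\hat\alpha(\xi)-\hat\alpha'(\xi)|\le\frac{2m(|\xi|h)^L}{L!}\le2m\,2^{-L}\qquad(|\xi|\le4\nu).$$

Let $g$ be the convolution of $\mathbf 1_{[-t-1/2,\,t+1/2]}$ with $\nu$ copies of the uniform density on $[-1/(2\nu),1/(2\nu)]$. Then $\mathbf 1_{[-t,t]}\le g\le\mathbf 1_{[-t-1,t+1]}$ and

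$$|\hat g(\xi)|\le\min\Big\{\sqrt h,\ \frac2{|\xi|}\Big(\frac{2\nu}{|\xi|}\Big)^\nu\Big\}.$$

Fourier inversion, split at $|\xi|=4\nu$, gives

$$\Big|\int g\,d(\alpha-\alpha')\Big|\le\frac{8\nu\sqrt h}{\pi}\,m2^{-L}+\frac4{\pi\nu}\,m2^{-\nu}\le2m2^{-\nu}.$$

Together with (8), this yields $|\sum_ig(y_i)-\sum_ig(y_i')|\le4m2^{-\nu}<1$. Counts are integers, so each vector has at least as many entries in $[-t-1,t+1]$ as the other has in $[-t,t]$. ∎

### 6.2. Choice of the hyperparameters

Put

$$w_k=\sqrt{\log(em/k)},\qquad h_0=(16w_1+2)^2,\qquad\lambda_0^2=2\log(1+m\nu^2/K).$$

Let $\mathcal Y$ be the set of tame vectors $y$ with $S_K(y)=S_K(d)$. Say that the subband is *resolved* if $h\ge h_0$ and $\mathcal Y\ne\emptyset$.

- If the subband is resolved, let $\bar y_k=\max_{y\in\mathcal Y}|y|_{(k)}$. Let $\hat k$ be the largest $k$ with $\bar y_k>8w_k$, or $\hat k=1$ if there is none. Set $\hat\lambda=8w_{\hat k}$.
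- Otherwise, set $\hat\lambda=\lambda_0$.

The denoiser applies (3) with $p=1$ and $c=2/\hat\lambda^2$, so that $\hat x_i=\eta_{\hat\lambda}(d_i)$. The approximation coefficient is left unchanged.

Tameness is a closed condition, and $S_2$ fixes the Euclidean norm. So, when $h\ge h_0$, the set of resolved values of $S_K$ is closed, the maxima exist, and they are upper semicontinuous in $S_K$. The denoiser is therefore Borel and has order $K$.

The first case is a threshold of FDR type [5], applied to order statistics recovered from the cumulants. Risk bounds of the following kind are known when the full data are available [5, 16]. We give a direct proof that tolerates the recovery error.

### 6.3. Risk in one subband

Define $\Psi(x)=\sum_k\min(|x|_{(k)}^2,w_k^2)$. Since $\sum_{k\ge1}(\log(T/k))_+\le T$ for $T>0$, we have, for every $\lambda\ge0$,

$$\Psi(x)\le me^{-\lambda^2}+\sum_i\min(x_i^2,1+\lambda^2). \tag{9}$$

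**Proposition 2** *There is an absolute constant $C$ such that, for all $m,K\ge1$ and $x\in\mathbb R^m$,*

$$R(\hat x,x)\le C\big(1+\Psi(x)\big)+\sum_i\min(x_i^2,1+\lambda_0^2). \tag{10}$$

*The last sum can be omitted if $h\ge h_0$ and fewer than $h$ entries of $x$ exceed $h/2$ in modulus.*

*Proof.* Let $G$ be the event that $|z|_{(k)}\le4w_k$ for all $k$. A union bound gives

$$\mathbb P(G^c)\le\sum_k\binom mk(em/k)^{-8k}\le m(em)^{-7}.$$

The loss never exceeds $2\|z\|_2^2+2m\hat\lambda^2$, and $\hat\lambda^2\le C\log(em)$. By the Cauchy–Schwarz inequality, $G^c$ contributes at most $C$ to the risk.

Suppose now that $G$ holds and the subband is resolved. Lemma 3 gives

$$\bar y_k>8w_k\ \Rightarrow\ |d|_{(k)}>8w_k-1,\qquad \bar y_k\le8w_k\ \Rightarrow\ |d|_{(k)}\le8w_k+1. \tag{11}$$

Write $k'=\lceil k/2\rceil$. We use $w_{k'}\le\frac32w_k$, the inequality $|u+v|_{(k)}\le|u|_{(k')}+|v|_{(k')}$, and

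$$|\eta_\lambda(x_i+z_i)-x_i|\le\min(|x_i|,2\lambda)+(|z_i|-\lambda)_+ . \tag{12}$$

Inequality (12) is immediate for $|z_i|\le\lambda$, and follows in general because $\eta_\lambda$ is 1-Lipschitz.

*First term of (12).* If $k'\le\hat k$, then $2\hat\lambda\le16w_{k'}\le24w_k$. If $k'>\hat k$, then (11) gives

$$|x|_{(k)}\le|d|_{(k')}+|z|_{(k')}\le13w_{k'}\le24w_k .$$

Hence $\sum_i\min(|x_i|,2\hat\lambda)^2\le24^2\,\Psi(x)$.

*Second term of (12).* It vanishes on $G$ if $\hat k=1$. Otherwise $\bar y_{\hat k}>8w_{\hat k}$, and (11) gives

$$|x|_{(\hat k')}\ge|d|_{(\hat k)}-|z|_{(\hat k')}\ge8w_{\hat k}-1-6w_{\hat k}\ge w_{\hat k}.$$

Thus $\Psi(x)\ge\hat kw_{\hat k}^2/2$, and

$$\sum_i(|z_i|-\hat\lambda)_+^2\le16\sum_{k<\hat k}w_k^2\le16\hat k(w_{\hat k}^2+1)\le64\,\Psi(x).$$

The loss is therefore at most $C\Psi(x)$ when $G$ holds and the subband is resolved.

Under the additional condition of the proposition, $d$ is tame on $G$, since $\|z\|_\infty\le4w_1\le h/2$. The subband is then resolved on $G$, which proves the second assertion.

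If that condition fails, the unresolved event contributes at most $R(\eta_{\lambda_0},x)$. By (2), this is at most $K/\nu^2$ plus the last sum in (10). Recall that $K<28\nu(h+1)$. If $h<h_0$, then $K/\nu^2\le C$, because $h_0\le C\nu$. If $h\ge h_0$, at least $h$ entries of $x$ exceed $h/2\ge1$ in modulus, so $K/\nu^2\le Ch\le C\Psi(x)$. ∎

### 6.4. Proofs of the upper bounds

*Proof of the upper bound in Theorem 1.* Let $t\ge0$ and $z\sim N(0,1)$. The loss $(\eta_\lambda(t+z)-t)^2$ is at least $\min((z-\lambda)^2,t^2)$, and it equals $(z-\lambda)^2$ when $z>\lambda$. Consider the events $z\le-1$ and $z\ge\lambda+1$; the second has probability at least $e^{-\lambda^2}/C$. By symmetry in the sign of $t$, the right side of (9) is at most $CR(\eta_\lambda,x)$. Hence $\Psi(x)\le CR_{\rm or}(x)$.

Since $|z-\lambda|$ is stochastically larger than $|z|$, we also have $R_{\rm or}(x)\ge\sum_i\mathbb E\min(z^2,x_i^2)$. The function $\mathbb E\min(z^2,t^2)$ tends to 1 as $|t|\to\infty$ and is at least $\min(t^2,1)/C$. So for each $\varepsilon>0$,

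$$\sum_i\min(x_i^2,1+\lambda_0^2)\le\big((1+\varepsilon)(1+\lambda_0^2)+C_\varepsilon\big)R_{\rm or}(x).$$

For $K\le m$ we have $\lambda_0^2\le2\log(m/K)+O(\log\log m)$. Inserting these bounds in (10) proves the claim, as $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 2(b).* Let $M=n^{1/(s+1)}$ and $\gamma=r(s+1)/2>1$. By (4), for every $\Lambda>0$, a subband of size $m$ satisfies

$$\sum_i\min(x_i^2,\Lambda)\le\min\big\{m\Lambda,\ \rho^r\Lambda^{1-r/2}M(M/m)^{\gamma-1}\big\}. \tag{13}$$

By (10), its risk is at most $C(1+\sum_i\min(x_i^2,\log n))$. Sum (13), with $\Lambda=\log n$, over the $O(\log n)$ subbands. The two geometric series cross at $m\asymp M(\log n)^{-1/(s+1)}$. The total risk is therefore $O(M(\log n)^{s/(s+1)})$, which is the first assertion.

Now suppose $\theta(1+s)(1+r)>1$, and choose $\zeta>0$ with

$$\zeta(\gamma-1)<\theta(1+r)-\frac1{s+1}.$$

The subbands with $m<Mn^{-\zeta}$ contribute $O(Mn^{-\zeta}\log n)=o(M)$. In the others, uniformly for large $n$, we have $h=n^{\theta+o(1)}\ge h_0$ and

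$$\#\{i:|x_i|>h/2\}\le(2\rho/h)^r\,Mn^{\zeta(\gamma-1)}<h .$$

By Proposition 2, each of them has risk at most $C(1+\Psi(x))$.

For $m\le M$, (9) with $\lambda=0$ gives $\Psi(x)\le2m$. For $m>M$, (9) and (13) with $\lambda^2=\gamma\log(m/M)$ give

$$\Psi(x)\le CM(M/m)^{\gamma-1}\big(1+\log(m/M)\big).$$

These bounds sum to $O(M)$, and $M/n=n^{-s/(s+1)}$. ∎

## 7. CONCLUSION

In worst-case terms, the limiting part of the BKF denoiser is its cumulant-based tuning. With a fixed number of subband cumulants, no change of prior or of term-by-term rule improves on the universal threshold in the leading term of the oracle ratio. Nor does it remove the logarithmic cost of adaptation over Besov balls with $r<2$. With enough cumulants, the MAP rule itself attains the bounds of Theorems 1 and 2.

The upper bounds use exact cumulants, and no claim is made about computational cost or numerical stability. At the single smoothness where $\theta(1+s)(1+r)=1$, Theorem 2 does not decide whether a logarithmic loss occurs. The lower bounds concern worst-case images and subband-wide cumulants. They do not contradict good results on natural images, and they do not apply to tuning by likelihood or by local windows.
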